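# A classification of robust and risk-sensitive Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Osogami matched two kinds of risk-sensitive MDPs with two kinds of robust MDPs. Iterated coherent risk measures correspond to uncertainty sets, and exponential utility corresponds to a Kullback-Leibler penalty. We ask whether there is a third kind. We call two models equivalent if each can reproduce the transitions of the other, to any accuracy, by inserting intermediate states. We show that every monotone, translation-invariant risk measure is then equivalent to exponential utility with exactly one parameter $\gamma\in[-\infty,\infty]$, where $\gamma=\infty$ is the class of robust MDPs with uncertainty sets. Convexity, smoothness, and law invariance are not assumed. For a convex risk measure, $1/\gamma$ is the largest multiple of the Kullback-Leibler divergence that can be subtracted from its penalty without destroying convexity. If the inserted states may offer no choice of action, the reproducible exponential utilities form an interval. When this interval is unbounded, we determine everything that can be reproduced.

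## 1 Introduction

A robust Markov decision process (MDP) evaluates a transition by its worst case over a set of probabilities, possibly with a penalty [14]. A risk-sensitive MDP evaluates it with a risk measure [17]. Osogami [15] showed that certain iterated coherent risk measures give robust MDPs with uncertainty sets, and that exponential utility gives a robust MDP with a Kullback-Leibler (KL) penalty. He closed by pointing to exponential utilities with varying parameters and to general convex risk measures. Duality attaches a robust MDP to each such risk measure [4, 8], but it does not say how the resulting models relate to one another.

Our goal is to find out how many different models there are. The division of a random transition into steps is a choice of the modeler, and an iterated risk measure depends on that choice. It is therefore natural to ask whether a change of risk measure can be absorbed by a change in the steps. For example, can a $\chi^2$ penalty express anything that the conditional tail expectation cannot? Can the symmetrized KL divergence express anything that exponential utility cannot? Both answers turn out to be no.

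The closest earlier result is the theorem of Kupper and Schachermayer [11], recently proved for two periods and without convexity by Beiglböck, Pesenti, and Sylvestre [5]. It says that a relevant, law-invariant risk measure that is *unchanged* by the division into steps must be entropic. We determine what the division into steps produces from *every* risk measure. Other related results start from a model that already contains a maximum or an arbitrarily sharp soft maximum. These include min-max representations of monotone maps [1, 16], approximation by log-sum-exp networks [7], and the equivalence of polytopic robust MDPs with stochastic games [12]. Our main step is to extract such an operation from an arbitrary risk measure, and to find exactly how sharp it can be made.

We make two contributions. First, we attach two indices $\gamma_-\le\gamma_+$ to a model and prove that one model simulates another if and only if its $\gamma_+$ is at least as large. If no decisions may be inserted, the model simulates exactly the exponential utilities with parameters in $[\gamma_-,\gamma_+]$. See Section 2.

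Second, we read the indices off the penalty of a robust MDP. For a $\phi$-divergence, they are the infimum and the supremum of $1/(t\phi''(t))$. The upper index also determines how well a model approximates the worst case and whether its Bellman inequalities can be made convex. See Section 3.

## 2 Exponential representations of iterated risk measures

A map $f:\mathbb R^n\to\mathbb R$ is *monetary* if it is nondecreasing and $f(x+c\mathbf 1)=f(x)+c$ for all real $c$. Such a map is 1-Lipschitz in the maximum norm. A *model* is a nonempty family $\mathcal F$ of monetary maps with any numbers of arguments.

An *$\mathcal F$-MDP* has a finite horizon and finitely many states and actions. An action $a$ at a state $s$ has outcomes $i=1,\dots,n$, with real costs $c_i$ and next states $s_i$, and a map $f_{s,a}\in\mathcal F$. Deterministic transitions are always allowed. The optimal values satisfy

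$$v(s)=\min_a f_{s,a}\big(c_1+v(s_1),\dots,c_n+v(s_n)\big).\tag{1}$$

Inserting deterministic transitions moves the costs onto states and gives all paths the same length, as in [15].

Let $\Delta_n$ be the probability simplex. A risk measure gives a model with one map for each nominal probability vector. Let $u_\gamma(t)=(e^{\gamma t}-1)/\gamma$ and $u_0(t)=t$. The model $\mathcal E_\gamma$ of exponential utility consists of the entropic risk measures

$$\mathsf{ERM}^q_\gamma(x)=u_\gamma^{-1}\Big(\sum_i q_i\,u_\gamma(x_i)\Big),\qquad q\in\Delta_n,\ n\ge1.$$

These are continuous and nondecreasing in $\gamma$. For $\gamma=\infty$ and $\gamma=-\infty$ we take the limits, which are the maximum and the minimum over the support of $q$. For finite $\gamma$,

$$\mathsf{ERM}^q_\gamma(y)=q\cdot y+\tfrac\gamma2\mathrm{Var}_q(y)+O(|y|^3).\tag{2}$$

The model $\mathcal R$ of robust MDPs consists of the maps $x\mapsto\max_{q\in\mathcal U}q\cdot x$ for nonempty compact $\mathcal U\subseteq\Delta_n$.

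A *module* is an $\mathcal F$-MDP with one initial state and $m$ terminal states, called exits. Its *value* $G(x)$ is the optimal value at the initial state when exit $j$ has value $x_j$. A module is *passive* if every nonterminal state has only one action. Let $\langle\mathcal F\rangle$ be the set of pointwise limits of values of passive modules. The corresponding set for all modules is $\langle\mathcal F\cup\{\min\}\rangle$.

**Definition.** $\mathcal F$ *simulates* $\mathcal G$ if $\mathcal G\subseteq\langle\mathcal F\cup\{\min\}\rangle$. It does so *passively* if $\mathcal G\subseteq\langle\mathcal F\rangle$. Two models are *equivalent* if each simulates the other.

By the Lipschitz property, pointwise convergence of monetary maps is uniform on bounded sets. Hence $\langle\mathcal F\rangle$ is closed under composition and limits, and both kinds of simulation are transitive. Also, every sequence of monetary maps on $\mathbb R^m$ that vanish at $0$ has a convergent subsequence.

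The definition relaxes the one in [15], which asks for the same optimal actions whatever the parameters are. Suppose that $\mathcal F$ simulates $\mathcal G$, and fix a $\mathcal G$-MDP with horizon $N$, a bound on its costs, and $\varepsilon>0$. Replace each of its maps by a module that is accurate to $\varepsilon/N$ on the relevant bounded set. Errors in (1) at most add up. Thus, for *all* costs within the bound, the original action values change by at most $\varepsilon$, and an action that is optimal by a margin above $2\varepsilon$ stays optimal. With passive modules no decisions are added, and the value of every policy is preserved to the same accuracy. Conversely, a module that preserves optimal actions up to a margin must approximate the map it replaces, as comparison with an action of sure cost shows.

### 2.1 Special case of iterated coherent risk measures

Let $g$ be concave and nondecreasing, with $g(0)=0$ and $g(1)=1$. The model $\mathcal C_g$ of [15] assigns to outcomes $x_1\ge\dots\ge x_n$ with nominal probabilities $p_i$ the value

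$$\sum_i x_i\big(g(p_1+\dots+p_i)-g(p_1+\dots+p_{i-1})\big).$$

These maps belong to $\mathcal R$. The conditional tail expectation has $g(t)=\min\{t/\alpha,1\}$ with $0<\alpha<1$, and its uncertainty set is $\{q\in\Delta_n:q\le p/\alpha\}$.

If $g$ is not the identity, then $\theta=g(1/2)>1/2$, so the adversary can give either side of a fair coin probability $\theta$. Toss $N$ fair coins and let the majority choose between two exits. As $N\to\infty$, the value tends to $\max\{x_1,x_2\}$. Repetition thus turns a weak adversary into the worst case.

Costs can neutralize the adversary instead. Suppose that $0<g(t)<1$ for some $t$. Toss a coin with probability $t$ of heads, charge $M$ for heads, and refund $g(t)M$ in either case. The value is $g(t)x_1+(1-g(t))x_2$ whenever $x_2-x_1\le M$, which is an ordinary expectation.[^1]

These two modules suggest the following theorem, which we derive from the general case in Section 2.3.

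**Theorem 1.** *Suppose that $g$ is not the identity and that $g(t)<1$ for some $t>0$. Then $\langle\mathcal C_g\rangle$ is the set of all convex monetary maps. In particular, $\mathcal C_g$ passively simulates $\mathcal R$ and every $\mathcal E_\gamma$ with $\gamma\ge0$.*

### 2.2 Relation between local and global risk-sensitivity

For real $\gamma$, call a monetary map $f$ *$\gamma$-concave* if for every $x$ there is a $q\in\Delta_n$ such that

$$f(x+y)\le f(x)+\mathsf{ERM}^q_\gamma(y)\quad\text{for all }y.\tag{3}$$

Call it *$\gamma$-convex* if the same holds with the inequality reversed. Define indices in $[-\infty,\infty]$ by

$$\gamma_+(\mathcal F)=\inf\{\gamma:\text{every }f\in\mathcal F\text{ is }\gamma\text{-concave}\},\qquad
\gamma_-(\mathcal F)=\sup\{\gamma:\text{every }f\in\mathcal F\text{ is }\gamma\text{-convex}\}.$$

We write $\gamma_\pm(f)$ for a single map. The *reflection* $\check f(x)=-f(-x)$ commutes with composition, exchanges $\mathcal E_\gamma$ and $\mathcal E_{-\gamma}$, and satisfies $\gamma_-(f)=-\gamma_+(\check f)$. Every statement about one index therefore gives a statement about the other. We call a map *trivial* if it has the form $x_i+c$.

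**Lemma 1.**

*(a) A $\gamma$-concave map is $\gamma'$-concave for all $\gamma'>\gamma$. If $\gamma_+(f)\le\gamma$, then $f$ is $\gamma$-concave.*

*(b) Every $f\in\langle\mathcal F\cup\{\min\}\rangle$ has $\gamma_+(f)\le\gamma_+(\mathcal F)$.*

*(c) $f$ is $\gamma$-concave if and only if $\Phi=u_\gamma\circ f\circ u_\gamma^{-1}$ is concave on $u_\gamma(\mathbb R)^n$, where $u_\gamma^{-1}$ acts on each coordinate.*

*(d) If $f$ is nontrivial, then $\gamma_-(f)\le\gamma_+(f)$. Moreover, $\gamma_\pm(\mathcal E_\gamma)=\gamma$ for all $\gamma\in[-\infty,\infty]$.*

*Proof.* (a) The first claim follows from monotonicity in $\gamma$. For the second, let $\gamma'\downarrow\gamma$ in (3) and use the compactness of $\Delta_n$.

(b) Coordinates and $\min$ satisfy (3) for every $\gamma$, with $q$ a vertex of $\Delta_n$. Adding costs preserves (3). Suppose that $G_i$ satisfies (3) at $x$ with $r_i$, and that $f$ satisfies it at $(G_1(x),\dots,G_n(x))$ with $q$. Then $f(G_1,\dots,G_n)$ satisfies it at $x$ with $\sum_iq_ir_i$, by monotonicity and the identity

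$$\mathsf{ERM}^q_\gamma\big(\mathsf{ERM}^{r_1}_\gamma(y),\dots,\mathsf{ERM}^{r_n}_\gamma(y)\big)=\mathsf{ERM}_\gamma^{\sum_iq_ir_i}(y).$$

Limits preserve (3) by compactness of the simplex.

(c) For fixed $c$, $u_\gamma(t+c)$ is an increasing affine function of $u_\gamma(t)$. Thus (3) gives an affine majorant of $\Phi$ that touches it at $u_\gamma(x)$, and $\Phi$ is concave. For the converse, the same observation lets us assume that $x=0$ and $f(0)=0$. Let $q$ be a supergradient of $\Phi$ at $0$. Monotonicity gives $q\ge0$, and $\Phi(t\mathbf 1)=t$ gives $\sum_iq_i=1$. The inequality $\Phi(z)\le q\cdot z$ is then (3).

(d) Suppose that $f$ is $\gamma$-concave and $\gamma'$-convex with $\gamma<\gamma'$. Then $\mathsf{ERM}^{q'}_{\gamma'}\le f-f(0)\le\mathsf{ERM}^q_\gamma$ for some $q,q'$. By (2), $q=q'$ and $\mathrm{Var}_q\equiv0$. So $q$ is a vertex and $f$ is trivial.

For finite $\gamma$, the map $\mathsf{ERM}^p_\gamma$ satisfies (3) with equality for $q_i\propto p_ie^{\gamma x_i}$. This gives $\gamma_+(\mathcal E_\gamma)\le\gamma\le\gamma_-(\mathcal E_\gamma)$, and hence equality. The infinite cases follow because minima are $\gamma$-concave, and maxima $\gamma$-convex, for every real $\gamma$. $\square$

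Lemma 1 says that modules cannot increase the upper index. We now show that a failure of (3), however small and however localized, can be amplified into a full exponential utility. The first step is the usual test for concavity in the viscosity sense (cf. [2]), adapted to monetary maps.

**Lemma 2.** *Suppose that $f$ is not $\gamma$-concave. Then there are a point $x$, a vector $q\in\Delta_n$, and a symmetric matrix $H$ such that $F(y)=f(x+y)-f(x)$ satisfies*

$$F(y)\ge q\cdot y+\tfrac12y^\top Hy-o(|y|^2)\quad\text{as }y\to0,\tag{4}$$

*and there is a vector $h$ with $q\cdot h=0$ and $h^\top Hh>\gamma\,\mathrm{Var}_q(h)$.*

*Proof.* By Lemma 1(c), $\Phi$ falls below its chord somewhere on a segment $\{a+td:0\le t\le1\}$. Let $L(t)$ be the chord, and choose $\eta>0$ so small that

$$\mu=\min_{0\le t\le1}\big[\Phi(a+td)-L(t)+\eta t(1-t)\big]<0.$$

Write points as $z=a+td+w$ with $w\perp d$, and put

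$$D(z)=\Phi(z)-L(t)+\eta t(1-t)+K|w|^2,\qquad K\ge0.$$

For small $\delta$, the cylinder $\{0\le t\le1,\ |w|\le\delta\}$ lies in the domain of $\Phi$, and $D>\mu$ on its two ends for every $K$. For large $K$, we also have $D>\mu$ where $|w|=\delta$. The minimum of $D$ on the cylinder is at most $\mu$, so it is attained at an interior point $z_0$. The quadratic polynomial $\Psi=\Phi-D+D(z_0)$ therefore touches $\Phi$ from below near $z_0$. Its second derivative along $d$ is $2\eta>0$.

Let $x=u_\gamma^{-1}(z_0)$. Passing from $f$ to $F$ changes each argument of $\Phi$, and its value, by an increasing affine map. After renaming, we have $z_0=0$ and $\Psi(z)=q\cdot z+\frac12z^\top Az$ with $d^\top Ad>0$. Since $\Phi(-te_i)\le0$ for small $t>0$, we have $q\ge0$. Since $\Phi(t\mathbf 1)=t$, we have $\sum_iq_i=1$. Near $0$,

$$F(y)\ge u_\gamma^{-1}\big(\Psi(u_\gamma(y))\big)=q\cdot y+\tfrac\gamma2\mathrm{Var}_q(y)+\tfrac12y^\top Ay+O(|y|^3).$$

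This is (4) with a matrix $H_0$ that satisfies $d^\top H_0d>\gamma\mathrm{Var}_q(d)$.

It remains to center $d$. Let $h=d-(q\cdot d)\mathbf 1$. If $h=0$, then $F(td)=t\,q\cdot d$ and $d^\top H_0d>0$, which contradicts (4). So there is a linear functional $\ell$ with $\ell(h)=q\cdot d$. Put $Py=y+\ell(y)\mathbf 1$. Because $F(y)=F(Py)-\ell(y)$, inequality (4) also holds with $H=P^\top H_0P$. Finally, $Ph=d$ and $\mathrm{Var}_q(h)=\mathrm{Var}_q(d)$. $\square$

The map $F$ is a single transition of $f$ with costs $x_i-f(x)$. We repeat this transition $N$ times, move a counter by $h_i/\sqrt N$ at each outcome $i$, and let the final counter choose the exit. Formally, partition $\mathbb R$ into intervals $I_1,\dots,I_m$. For $\xi\in\mathbb R^m$, let $\chi_\xi$ be the step function equal to $\xi_j$ on $I_j$. The value of this passive module is

$$G_N(\xi)=(T_N^N\chi_\xi)(0),\qquad (T_N\varphi)(s)=F\Big(\varphi\big(s+\tfrac{h_1}{\sqrt N}\big),\dots,\varphi\big(s+\tfrac{h_n}{\sqrt N}\big)\Big).$$

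We analyze it by the standard argument for monotone schemes [3]. Related limits of rescaled risk measures appear in [19]. Here $F$ stays fixed as $N$ grows.

**Lemma 3.** *Let $F$ be monetary with $F(0)=0$, and suppose that (4) holds. Let $q\cdot h=0$, and put $\sigma^2=\mathrm{Var}_q(h)$ and $\kappa=h^\top Hh$.*

*(a) If $\sigma>0$, then $\liminf_NG_N\ge\mathsf{ERM}^r_{\kappa/\sigma^2}$, where $r_j=\Pr(\sigma Z\in I_j)$ and $Z$ is standard normal.*

*(b) If $\sigma=0<\kappa$, $I_1=(0,\infty)$, and $I_2=(-\infty,0]$, then $G_N(\xi)\to\max\{\xi_1,\xi_2\}$.*

*Proof.* Let $W(t,s)$ be a smooth solution of

$$W_t=\tfrac12\sigma^2W_{ss}+\tfrac12\kappa W_s^2,\qquad 0\le t\le1.\tag{5}$$

Apply (4) to

$$y_i=W\big(t,s+\tfrac{h_i}{\sqrt N}\big)-W(t,s)=\frac{h_iW_s}{\sqrt N}+\frac{h_i^2W_{ss}}{2N}+O(N^{-3/2}).$$

Since $q\cdot h=0$, we obtain

$$(T_NW(t,\cdot))(s)\ge W+\frac{\sigma^2W_{ss}+\kappa W_s^2}{2N}-o(1/N)=W\big(t+\tfrac1N,s\big)-o(1/N).\tag{6}$$

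The error is uniform for bounded $s$. It is uniform for all $s$ if the derivatives of $W$ are bounded. The operator $T_N$ is monotone and commutes with adding constants, so a uniform inequality of this form can be iterated $N$ times with total error $o(1)$.

(a) Let $\lambda=\kappa/\sigma^2$, and let $\varphi\le\chi_\xi$ be smooth with compactly supported derivative. By the heat equation,

$$W(t,s)=u_\lambda^{-1}\big(\mathsf E[u_\lambda(\varphi(s+\sigma\sqrt t\,Z))]\big)$$

solves (5), and its derivatives are bounded. Iterating (6) gives $\liminf_NG_N(\xi)\ge W(1,0)$. Now let $\varphi\to\chi_\xi$ boundedly and almost everywhere. Then $W(1,0)\to\mathsf{ERM}^r_\lambda(\xi)$.

(b) Suppose that $\xi_1\ge\xi_2$. Given $b>0$, choose $\tau>0$ with $b^2/(2\tau)\ge\xi_1-\xi_2$. The function

$$W(t,s)=\xi_1-\frac{(s-b)^2}{2(\tau+\kappa t)}$$

solves (5), and $V=\max\{W,\xi_2\}$ satisfies $V(0,\cdot)\le\chi_\xi$. We have $T_NV\ge\max\{T_NW,\xi_2\}$, and $W>\xi_2$ only for $s$ in a bounded set. Hence $T_NV(t,\cdot)\ge V(t+1/N,\cdot)-o(1/N)$ uniformly. This gives

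$$\liminf_NG_N(\xi)\ge W(1,0)\ge\xi_1-b^2/(2\kappa).$$

Let $b\to0$, and note that $G_N(\xi)\le\xi_1$. If $\xi_2>\xi_1$, exchange their roles and take $b<0$. $\square$

**Proposition 1.** *If $\gamma_+=\gamma_+(\mathcal F)>-\infty$, then $\mathcal F$ passively simulates $\mathcal E_{\gamma_+}$.*

*Proof.* Fix $r\in\Delta_m$. After discarding unused exits, we may assume that $r$ is positive. For each real $\gamma<\gamma_+$, some $f\in\mathcal F$ is not $\gamma$-concave, and Lemma 2 gives an $F$ with $\kappa>\gamma\sigma^2$. We claim that there is a map $G^\gamma\in\langle\mathcal F\rangle$ with

$$G^\gamma(0)=0\quad\text{and}\quad G^\gamma\ge\mathsf{ERM}^r_\gamma.$$

If $\sigma>0$, choose intervals with probabilities $r_j$ in Lemma 3(a) and take a subsequential limit of $G_N$. If $\sigma=0$, take the maximum of all $m$ coordinates, which is available by Lemma 3(b) and composition.

If $\gamma_+$ is finite, Lemma 1(a) and (b) give $G^\gamma\le\mathsf{ERM}^{r'}_{\gamma_+}$ for some $r'$. Comparing first-order terms at $0$ shows that $r'=r$. If $\gamma_+=\infty$, then $G^\gamma\le\max=\mathsf{ERM}^r_\infty$ because $G^\gamma$ is monetary. In both cases,

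$$\mathsf{ERM}^r_\gamma\le G^\gamma\le\mathsf{ERM}^r_{\gamma_+}.$$

Let $\gamma\uparrow\gamma_+$. $\square$

In the coordinates $e^{x_i}$, entropic risk measures with $\gamma\ge1$ are weighted $\ell_\gamma$ norms. Proposition 1 is thus an analogue of Krivine's theorem on finding $\ell_p$ spaces inside Banach lattices [10], which we do not use.

### 2.3 General case of monetary risk measures

We can now classify all models.

**Theorem 2.** *For every model $\mathcal F$,*

$$\langle\mathcal F\cup\{\min\}\rangle=\{f\text{ monetary}:\gamma_+(f)\le\gamma_+(\mathcal F)\}.\tag{7}$$

*Hence $\mathcal F$ simulates $\mathcal G$ if and only if $\gamma_+(\mathcal G)\le\gamma_+(\mathcal F)$. Every model is equivalent to $\mathcal E_\gamma$ for exactly one $\gamma\in[-\infty,\infty]$, namely its upper index. The models with upper index $\infty$ are those equivalent to $\mathcal R$.*

The intuition is that $f$ is the lower envelope of the entropic bounds (3). The module lets the decision maker choose one of these bounds and then realizes it with the counter of Lemma 3.

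*Proof.* Lemma 1(b) gives one inclusion in (7). For the other, put $\gamma=\gamma_+(\mathcal F)$ and let $\gamma_+(f)\le\gamma$. We claim that, for every $x$ in a dense set, there is a $q_x$ with

$$f(y)\le f(x)+\mathsf{ERM}^{q_x}_\gamma(y-x)\quad\text{for all }y.\tag{8}$$

For finite $\gamma$, this is (3). For $\gamma=\infty$, it holds for every monetary map with any positive $q_x$. For $\gamma=-\infty$, let $x$ be a point where $f$ is differentiable. Such points are dense by Rademacher's theorem. Then (3) holds for every real parameter, necessarily with $q=\nabla f(x)$, and we pass to the limit.

The right-hand side of (8), as a function of $y$, belongs to $\langle\mathcal F\cup\{\min\}\rangle$. This follows from Proposition 1 if $\gamma>-\infty$, and is immediate otherwise. It exceeds $f(y)$ by at most $2\|y-x\|_\infty$. Taking minima over the first $k$ points of a dense sequence and letting $k\to\infty$, we obtain $f$. This proves (7).

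The remaining claims follow from Lemma 1(d) and from $\mathcal E_\infty\subseteq\mathcal R$. $\square$

In particular, exponential utility with parameters varying in a set $\Gamma$, as proposed in [15], is equivalent to exponential utility with the single parameter $\sup\Gamma$. When no decisions may be inserted, the lower index matters as well.

**Theorem 3.** *Let $\mathcal F$ contain a nontrivial map, and let $\gamma_\pm=\gamma_\pm(\mathcal F)$.*

*(a) $\mathcal F$ passively simulates $\mathcal E_\gamma$ if and only if $\gamma_-\le\gamma\le\gamma_+$.*

*(b) If $\gamma_+=\infty$ or $\gamma_-=-\infty$, then*

$$\langle\mathcal F\rangle=\{f\text{ monetary}:\gamma_-(f)\ge\gamma_-\text{ and }\gamma_+(f)\le\gamma_+\}.$$

*Proof.* (b) If $\gamma_-=-\infty$, the reflection of Proposition 1 gives $\min\in\langle\mathcal F\rangle$, and (7) applies. The case $\gamma_+=\infty$ follows by reflection.

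(a) Necessity follows from Lemma 1(b), its reflection, and Lemma 1(d). If either index is infinite, then (b) applies because $\gamma_-\le\gamma_+$, and it gives sufficiency.

Otherwise, write $a=\gamma_-$, $b=\gamma_+$, and $\gamma=(1-\theta)a+\theta b$ with $0\le\theta\le1$. By Proposition 1 and its reflection, $\langle\mathcal F\rangle$ contains

$$F(y)=\mathsf{ERM}_a\big(\mathsf{ERM}_b(y_1,y_2),\mathsf{ERM}_b(y_3,y_4)\big),$$

where all weights are $1/2$. This map is smooth, and its gradient $q$ at $0$ is uniform. Let $H$ be its Hessian at $0$, and take

$$h=\sqrt{1-\theta}\,(1,1,-1,-1)+\sqrt\theta\,(1,-1,1,-1).$$

Then $q\cdot h=0$ and $\sigma^2=1$, and (2) gives $\kappa=\gamma$. Applying Lemma 3(a) to both $F$ and $\check F$ shows that $G_N\to\mathsf{ERM}^r_\gamma$ for any prescribed $r$. $\square$

*Proof of Theorem 1.* The majority module shows that $\max\in\langle\mathcal C_g\rangle$, so $\gamma_+=\infty$. The maps of $\mathcal C_g$ are convex, so $\gamma_-\ge0$. One of them equals $g(t)x_1+(1-g(t))x_2$ on an open set, with $0<g(t)<1$. By (2), this map is not $\gamma$-convex for any $\gamma>0$. Hence $\gamma_-=0$, and Theorem 3(b) applies. $\square$

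The hypothesis of Theorem 3(b) cannot be dropped. Let $\mathcal F=\mathcal E_a\cup\mathcal E_b$ with $0<a<b<\infty$, and consider complex vectors whose imaginary parts differ by less than $\pi/b$. Each map of $\mathcal F$ extends holomorphically to this tube. Its imaginary part lies between the smallest and largest imaginary parts of its arguments, because a sector of opening less than $\pi$ is convex. Passive modules inherit both properties. By Montel's theorem, every map in $\langle\mathcal F\rangle$ is therefore real-analytic. Now let

$$f(x_1,x_2)=x_2+\int_0^{x_1-x_2}\frac{dt}{1+e^{-k(t)}},\qquad k(t)=\max\{at,bt\}.$$

This map is not analytic. It is nevertheless $a$-convex and $b$-concave, because the slopes of $k$ lie in $[a,b]$, while an affine $k$ of slope $\gamma$ gives a map of $\mathcal E_\gamma$.

## 3 Robust representations of the indices

Every convex monetary map has the robust representation

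$$f(x)=\max_{r\in\Delta_n}\{r\cdot x-\beta_f(r)\},\tag{9}$$

where the penalty $\beta_f$ is the convex conjugate of $f$. For $0<\gamma<\infty$, the penalty of $\mathsf{ERM}^q_\gamma$ is $\gamma^{-1}\mathrm{KL}(\cdot\|q)$ [8]. Conjugation reverses inequalities between closed convex functions. Thus, for convex $f$, inequality (3) is equivalent to

$$\beta_f(r)-r\cdot x+f(x)\ge\gamma^{-1}\mathrm{KL}(r\|q)\quad\text{for all }r\in\Delta_n.\tag{10}$$

The same equivalence holds with both inequalities reversed.

Let $S(r)=\sum_ir_i\ln r_i$. It differs from $\mathrm{KL}(r\|p)$ by a linear function for any positive $p$. The next theorem identifies the class of a penalized robust MDP. Its proof is a version, on the simplex, of the duality between relative strong convexity and anisotropic smoothness [13].

**Theorem 4.** *Let $\mathcal F$ consist of convex maps, not all trivial, and let*

$$\tau^\star=\sup\{\tau\ge0:\beta_f-\tau S\text{ is convex for every }f\in\mathcal F\}.$$

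*Then $\gamma_+(\mathcal F)=1/\tau^\star$. Thus $\mathcal F$ is equivalent to the robust MDPs with uncertainty sets if $\tau^\star=0$, to those with penalty $\tau^\star\mathrm{KL}$ if $0<\tau^\star<\infty$, and to ordinary MDPs if $\tau^\star=\infty$.*

*Proof.* We have $\gamma_+\ge\gamma_-\ge0$. By Theorem 2, it suffices to show for $\gamma>0$ that $f$ is $\gamma$-concave if and only if $\beta_f-S/\gamma$ is convex.

Suppose that $f$ is $\gamma$-concave. Then $f(y)=\inf_x\{f(x)+\mathsf{ERM}_\gamma^{q_x}(y-x)\}$, so

$$\beta_f(r)=\sup_x\{r\cdot x-f(x)+\gamma^{-1}\mathrm{KL}(r\|q_x)\}.$$

Each function $\mathrm{KL}(\cdot\|q_x)-S$ is linear on a face of $\Delta_n$ and infinite elsewhere. Hence $\beta_f-S/\gamma$ is a supremum of convex functions.

Conversely, suppose that $\beta_f-S/\gamma$ is convex. Fix $x$, let $q$ attain the maximum in (9), and let $J(r)$ be the left-hand side of (10). Then $J\ge0$, $J(q)=0$, and $k=J-S/\gamma$ is convex. For $r_t=q+t(r-q)$ with $0<t\le1$,

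$$0\le J(r_t)\le\gamma^{-1}\big(S(r_t)-S(q)\big)+t\big(k(r)-k(q)\big).$$

Dividing by $t$ and letting $t\downarrow0$ gives $k(r)-k(q)\ge-\gamma^{-1}S'(q;r-q)$, where $S'$ is the directional derivative. Therefore

$$J(r)\ge\gamma^{-1}\big(S(r)-S(q)-S'(q;r-q)\big)=\gamma^{-1}\mathrm{KL}(r\|q).$$

This includes the case where $r$ has mass outside the support of $q$, in which $S'=-\infty$. So (10) holds. $\square$

For divergence penalties, whose risk measures are the optimized certainty equivalents [6], both indices are explicit.

**Theorem 5.** *Let $\phi\in C^2(0,\infty)$ satisfy $\phi''>0$ and $\phi(1)=0$, and put $\phi(0)=\phi(0+)$. The model with penalties $\sum_ip_i\phi(r_i/p_i)$, for all positive probability vectors $p$, has*

$$\gamma_-=\inf_{t>0}\frac1{t\phi''(t)},\qquad\gamma_+=\sup_{t>0}\frac1{t\phi''(t)}.$$

*Proof.* Fix $\gamma>0$, and let $\zeta(t)=\phi(t)-\gamma^{-1}t\ln t$. The penalty minus $\gamma^{-1}\mathrm{KL}(r\|p)$ is $B_p(r)=\sum_ip_i\zeta(r_i/p_i)$. For $t>0$ and small $\varepsilon>0$, consider

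$$p=(\varepsilon,\varepsilon,1-2\varepsilon),\qquad r(s)=\big(\varepsilon(t+s),\ \varepsilon(t-s),\ 1-2\varepsilon t\big).\tag{11}$$

The second derivative of $B_p(r(s))$ at $s=0$ is $2\varepsilon\zeta''(t)$. So all $B_p$ are convex if and only if $\zeta''\ge0$. Theorem 4 now gives the formula for $\gamma_+$.

Since $\gamma_-\ge0$, it remains to show that all maps of the model are $\gamma$-convex if and only if $\zeta''\le0$. Suppose that $\zeta''\le0$. Fix $x$, and let $q$ be the maximizer in (9). On the smallest face containing $q$, the left-hand side of (10) minus the right-hand side equals $B_p$ plus an affine function. This difference is concave, vanishes at $q$, and is stationary at $q$ within the face. It is therefore nonpositive. Off that face, the right-hand side is infinite. So the reverse of (10) holds.

Conversely, take $p$ as in (11), and let $x$ be the gradient of the penalty at $r(0)$. Then $r(0)$ is the unique maximizer in (9). If the reverse of (10) holds for some $q$, setting $r=q$ shows that $q$ is a maximizer, so $q=r(0)$. The difference of the two sides along $r(s)$ then has a maximum at $s=0$, which gives $\zeta''(t)\le0$. $\square$

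The standard divergences fall into the following classes.

| Penalty | $\phi(t)$ | $1/(t\phi''(t))$ | $[\gamma_-,\gamma_+]$ | Equivalent to |
|---|---|---|---|---|
| KL | $t\ln t$ | $1$ | $\{1\}$ | $\mathcal E_1$ |
| Symmetrized KL | $(t-1)\ln t$ | $t/(1+t)$ | $[0,1]$ | $\mathcal E_1$ |
| Jensen-Shannon | $t\ln t-(1+t)\ln\frac{1+t}2$ | $1+t$ | $[1,\infty]$ | $\mathcal R$ |
| Reverse KL | $-\ln t$ | $t$ | $[0,\infty]$ | $\mathcal R$ |
| Hellinger | $(\sqrt t-1)^2$ | $2\sqrt t$ | $[0,\infty]$ | $\mathcal R$ |
| $\chi^2$ | $(t-1)^2$ | $1/(2t)$ | $[0,\infty]$ | $\mathcal R$ |

By Theorem 3, each of the last three penalties, with any fixed positive weight, passively simulates every convex risk measure. The Jensen-Shannon penalty passively simulates exactly the 1-convex maps, which include the worst case but not the expectation. The first two penalties cannot simulate the worst case even with inserted decisions. The following corollary measures their shortfall.

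**Corollary 1.** *Let $0<\gamma=\gamma_+(\mathcal F)<\infty$. Every monetary map on $\mathbb R^n$ is within $(\ln n)/(2\gamma)$, uniformly on $\mathbb R^n$, of a map in $\langle\mathcal F\cup\{\min\}\rangle$. For the maximum, no smaller error is possible.*

*Proof.* We have $f(y)=\inf_x\{f(x)+\max_i(y_i-x_i)\}$. Replace the maximum by $\mathsf{ERM}_\gamma$ with uniform weights. The resulting map lies between $f-(\ln n)/\gamma$ and $f$, and it is a limit of finite minima of shifted maps of $\mathcal E_\gamma$. Adding $(\ln n)/(2\gamma)$ proves the first claim.

Now let $G\in\langle\mathcal F\cup\{\min\}\rangle$ be within $\varepsilon$ of the maximum. Take $q$ from (3) at $0$, and choose $i$ with $q_i\le1/n$. For $t>0$,

$$t-\varepsilon\le G(te_i)\le\varepsilon+\mathsf{ERM}^q_\gamma(te_i).$$

Letting $t\to\infty$ gives $2\varepsilon\ge(\ln n)/\gamma$. $\square$

Grand-Clément and Petrik [9] obtain a convex program for robust MDPs by regularizing the choice of action with entropy and then exponentiating the values. The upper index says when the transitions alone allow such a change of variables. The *Bellman inequalities* are (1) with $\le$ in place of equality. We regard all values, including terminal ones, as variables.

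**Corollary 2.** *Let $\psi:\mathbb R\to\mathbb R$ be continuous and strictly increasing. The Bellman inequalities of every $\mathcal F$-MDP define a convex set in the variables $\psi(v(s))$ if and only if $\psi$ is an increasing affine function of $u_\gamma$ for some real $\gamma\ge\gamma_+(\mathcal F)$. In particular, such a $\psi$ exists if and only if $\mathcal F$ does not simulate $\mathcal R$.*

*Proof.* Sufficiency follows from Lemma 1(c). For necessity, a deterministic transition with cost $c$ shows that $z\mapsto\psi(\psi^{-1}(z)+c)$ is concave. Its inverse corresponds to the cost $-c$ and is also concave, so both are affine.

Normalize $\psi(0)=0$. Then $\psi(t+c)=A(c)\psi(t)+\psi(c)$ for some positive function $A$, and symmetry in $t$ and $c$ gives $A=1+k\psi$ for a constant $k$. If $k=0$, then $\psi$ is additive. Otherwise $A(t+c)=A(t)A(c)$. By continuity, $\psi$ is in either case a positive multiple of some $u_\gamma$. Lemma 1(c), applied to one-step MDPs, gives $\gamma\ge\gamma_+(\mathcal F)$. The last claim follows from Theorem 2. $\square$

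## 4 Conclusion

Once transitions may be divided into steps, the two correspondences of [15] account for every nonlinear convex risk measure. A model is equivalent to a KL-penalized MDP when its penalties contain a positive multiple of the KL divergence in the sense of Theorem 4, and to the robust MDPs with uncertainty sets otherwise. Dropping convexity adds only the classes with negative parameters. Since each $\mathcal E_\gamma$ is unchanged by the division into steps, every equivalence class contains a time-consistent, law-invariant representative.

The results concern what a model can express, and they give no bound on the size of the modules. Approximation cannot be avoided: modules of the conditional tail expectation are piecewise linear, yet they simulate exponential utility. The classification is complete for general modules, and for passive modules when an index is infinite. When both indices are finite and distinct, we have determined the exponential utilities in $\langle\mathcal F\rangle$ but not the whole set. The example at the end of Section 2.3 shows that a full description would need further invariants.

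[^1]: The costs are necessary, for the reason found by Santha and Vazirani [18]. Take a passive module without costs for the conditional tail expectation, with two exits. One exit, say the first, has nominal probability at least $1/2$. Multiply the probabilities of the paths to that exit by $1/\alpha$ and normalize. Each transition probability grows by a factor of at most $1/\alpha$, so $G(1,0)\ge1/(1+\alpha)>1/2$. Such modules cannot approach $(x_1+x_2)/2$.

## References

[1] M. Akian, S. Gaubert, and A. Hochart. Minimax representation of nonexpansive functions and application to zero-sum recursive games. *Journal of Convex Analysis*, 25(1), 2018.

[2] O. Alvarez, J.-M. Lasry, and P.-L. Lions. Convex viscosity solutions and state constraints. *Journal de Mathématiques Pures et Appliquées*, 76(3), 1997.

[3] G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis*, 4(3), 1991.

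[4] N. Bäuerle and A. Glauner. Markov decision processes with recursive risk measures. arXiv:2010.07220, 2020.

[5] M. Beiglböck, S. M. Pesenti, and M. Sylvestre. Adapted law invariance and time-consistent dynamic risk measures. arXiv:2607.04392, 2026.

[6] A. Ben-Tal and M. Teboulle. An old-new concept of convex risk measures: The optimized certainty equivalent. *Mathematical Finance*, 17(3), 2007.

[7] G. C. Calafiore, S. Gaubert, and C. Possieri. Log-sum-exp neural networks and posynomial models for convex and log-log-convex data. *IEEE Transactions on Neural Networks and Learning Systems*, 31(3), 2020.

[8] H. Föllmer and A. Schied. *Stochastic Finance: An Introduction in Discrete Time*. Walter de Gruyter, 3rd edition, 2011.

[9] J. Grand-Clément and M. Petrik. On the convex formulations of robust Markov decision processes. arXiv:2209.10187, 2022.

[10] J.-L. Krivine. Sous-espaces de dimension finie des espaces de Banach réticulés. *Annals of Mathematics*, 104(1), 1976.

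[11] M. Kupper and W. Schachermayer. Representation results for law invariant time consistent functions. *Mathematics and Financial Economics*, 2(3), 2009.

[12] D. Latha, D. Reji, Đ. Žikelić, and S. Krishna. Reward objectives for robust (PO)MDPs: A law-preserving equivalence with (partially observable) games. arXiv:2610.26568, 2026.

[13] E. Laude, A. Themelis, and P. Patrinos. Dualities for non-Euclidean smoothness and strong convexity under the light of generalized conjugacy. *SIAM Journal on Optimization*, 33(4), 2023.

[14] A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53(5), 2005.

[15] T. Osogami. Robustness and risk-sensitivity in Markov decision processes. In *Advances in Neural Information Processing Systems 25*, 2012.

[16] A. M. Rubinov and I. Singer. Topical and sub-topical functions, downward sets and abstract convexity. *Optimization*, 50(5–6), 2001.

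[17] A. Ruszczyński. Risk-averse dynamic programming for Markov decision processes. *Mathematical Programming*, 125, 2010.

[18] M. Santha and U. V. Vazirani. Generating quasi-random sequences from semi-random sources. *Journal of Computer and System Sciences*, 33(1), 1986.

[19] M. Stadje. Extending dynamic convex risk measures from discrete time to continuous time: A convergence approach. *Insurance: Mathematics and Economics*, 47(3), 2010.
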